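# How Many Digits Can PuriDefense Publish? A Sharp Precision Threshold for Random Patch-wise Purification

Claude

*Autonomous unpublished manuscript*

## Abstract

PuriDefense resists query-based attacks by sending each of $P$ image patches through one of $K$ purifiers chosen at random. We ask how many binary digits of the score such a system can publish before this randomness stops helping. For affine systems in dimension $d$, the answer is $P\log_2K\pm O(\log d)$. Below this threshold, a typical pool forces every adaptive attack to make $\Omega(d^2)$ queries. Above it, for fixed $K$, every pool can be attacked with $O(dP)$ queries and a typical pool with $O(d+P^2)$. With order $P^2$ digits, lattice reduction gives a polynomial-time attack with $O(d)$ queries, even against arbitrary smooth purifiers and local nonlinear classifiers. Under a standard subset sum assumption, the exponent $2$ cannot be lowered.

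## 1 Introduction

A classifier offered as a service can be attacked through its scores alone: about $d$ queries reveal the gradient of its margin at a $d$-dimensional input. Randomized defenses try to raise this cost. PuriDefense (Guo et al., 2024) does so cheaply, by cutting the image into $P$ patches and drawing one of $K$ purifiers for each patch.

This turns $K$ models into $K^P$ *patchworks*, so an attacker who waits for a patchwork to recur must wait exponentially long. However, all patchworks are built from only $KP$ pieces. To first order, the noise in the score is a sum of $P$ entries selected from a fixed secret table. It is a subset sum, and whether a subset sum looks random depends on how many of its digits are shown. This suggests a question that, to our knowledge, has not been asked:

*How many digits of the score can a patch-wise defense publish?*

We answer it with four results.

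- With slightly fewer than $P\log_2K$ digits, a typical pool is as effective as Gaussian noise against all adaptive attacks (Theorem 1).
- With slightly more, every affine system can be attacked with a number of queries linear in $d$ (Theorem 2).
- With order $(KP)^2$ digits, a polynomial-time attack cancels the noise without learning the purifiers or the random choices (Theorem 3).
- If low-density subset sum is hard, polynomial-time attacks need $P^{2-o(1)}$ digits to do this (Theorem 4).

## 2 Related Work

**Query-based Attacks.** When two queries share their randomness, zeroth-order methods need a number of queries linear in $d$ (Duchi et al., 2015). With fresh Gaussian noise in every answer, the cost can be quadratic (Shamir, 2013). A patch-wise defense fits neither model, since its noise is fresh but discrete. We show that the output precision decides which rate applies.

**Randomized Defenses.** Qin et al. (2021), Guo et al. (2024) and Javeri et al. (2026) analyze particular gradient estimators and search rules. Such analyses do not constrain other attacks. Wu et al. (2026) study an attacker who already knows the mean margin, whereas we study the cost of learning it. Fu et al. (2026) observe that repeated queries defeat a two-valued randomization. Saini et al. (2026) use linear algebra to remove vector-valued noise drawn from a fixed basis. Our attacker sees one scalar per query and may never see a repeated value. Leakage through low-order digits is also known in differential privacy (Mironov, 2012).

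**Subset Sums and Lattices.** The second-moment method behind Theorem 1 follows work on random subset sums and number partitioning (Impagliazzo & Naor, 1996; Borgs et al., 2001). Theorem 2 is a counting argument of random-coding type. Theorem 3 uses the lattice of Lagarias & Odlyzko (1985), the orthogonal-lattice idea of Nguyen & Stern (1999), and a separation of scales in the spirit of Frank & Tardos (1987).

Two lines of work are closest to Theorem 3. Coron & Gini (2020; 2021) recover the *random* weights of a hidden subset sum in polynomial time, and their heuristic algorithm uses quadratically many samples. We only cancel the sums, but we do so for *arbitrary* weights with linearly many samples. Diakonikolas & Kane (2022) and Zadik et al. (2022) use lattices to find a direction along which data are discrete. They need one linear form common to all samples, and a number of digits that grows polynomially with $d$. We allow the gradient to change with every query, and the number of digits depends on $d$ only logarithmically.

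## 3 Preliminaries

### 3.1 Threat Model

Let $x\in\mathbb R^d$ be the perturbation of a clean image, in units of the $\ell_2$ budget. All queries and the final perturbation lie in the unit ball. We take $d$ sufficiently large, $3\le P\le d$ and $2\le K\le d$. Logarithms are binary, and $C$ denotes a sufficiently large constant that may change from line to line.

A patchwork $c\in[K]^P$ assigns a purifier to each patch, and $F_c(x)$ is the resulting margin. For every query the server draws a fresh uniform $c$ and returns

$$Y=[F_c(x)]_\Delta,\qquad [t]_\Delta=\Delta\lfloor t/\Delta\rfloor,\qquad \Delta=2^{-B}.$$

The integer $B\ge0$ is the number of published digits after the binary point. The entropy of the patchwork is

$$H=P\log K.$$

### 3.2 Query-based Attacks

Write $\bar F=\mathbb E_cF_c$, $w_c=\nabla F_c(0)$ and $\bar w=\mathbb E_cw_c$. An attack has *accuracy* $\varepsilon\in(0,1)$ if it outputs $\hat w$ with $\|\hat w-\bar w\|\le\varepsilon$ with probability at least $0.9$. The *gain* of a perturbation $\hat x$ is $\bar F(0)-\bar F(\hat x)$.

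If $\bar F$ is affine, the best gain is $\|\bar w\|$, and $\hat x=-\hat w/\|\hat w\|$ gains at least $\|\bar w\|-2\|\hat w-\bar w\|$. Our attacks achieve accuracy $\varepsilon$, while our lower bounds rule out even a constant gain.

### 3.3 Adversarial Purification

The first assumption is the first-order form of a patch-wise defense. It is exact when the classifier and the purifiers are affine.

**Assumption 1 (affine system).** $F_c(x)=a_c+\langle w_c,x\rangle$, where $a_c=\sum_pa_{p,c_p}$ and the coordinates of $w_c$ in patch $p$ depend only on $c_p$. Moreover, $|a_{p,k}|\le d$ and $\|w_c\|\le2$.

We call the $a_{p,k}$ *offsets*. By a typical pool we mean the following.

**Definition 1 (Gaussian model).** $F_c(x)=\sum_pa_{p,c_p}+\langle w,x\rangle$, where $w\sim N(0,I/d)$ and the offsets $a_{p,k}\sim N(0,\sigma^2/P)$ are independent and drawn once. The noise level satisfies $\Delta\le\sigma\le1$.

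This describes a linear classifier behind purifiers that translate their patches. It satisfies Assumption 1 with probability at least $0.99$, and its best gain concentrates at $1$. Probabilities in this model include the draw of the system.

The second assumption allows nonlinear systems.

**Assumption 2 (rank $r$).** Every $F_c$ has an $L$-Lipschitz gradient, with $L\ge1$, and $\|w_c\|\le2$. There are $\alpha\in\mathbb R^r$ and $v_c\in\{0,1\}^r$ such that $F_c(0)=\langle v_c,\alpha\rangle$ for all $c$.

A linear classifier behind arbitrary smooth purifiers has rank at most $KP$. More generally, a sum of $m$ terms, each involving at most $q$ patches, has rank at most $mK^q$. For example, take a logit difference of a smooth convolutional network with global average pooling and receptive fields no wider than a patch. Each field lies in a $2\times2$ block of patches, so $r\le K^4P$.

## 4 The Precision Threshold

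### 4.1 Our Motivation

The noise takes at most $2^H$ values, and the attacker sees it on a grid of about $2^B$ cells. When $B<H$, the values fill the grid and the noise looks continuous. When $B>H$, most cells are empty, so a wrong guess of the gradient produces impossible residuals. The attacker does not know which cells are empty, but only $KP$ numbers determine them. The following theorems make this precise. Their proofs are in Appendix A.

### 4.2 Theoretical Analysis for Unrestricted Attacks

**Theorem 1.** *In the Gaussian model with $B\le H$, every adaptive attack with $T$ queries has expected gain at most*

$$\frac{C\sqrt T}{\sigma d}+C\,T\,2^{-(H-B)/8}.$$

*This holds even if the attacker knows all the offsets.*

Thus, if $B\le H-17\log d$, a gain of $1/2$ requires $\Omega(\sigma^2d^2)$ queries.

This order is tight when $\sigma\ge d^{-1/2}$ and $\Delta\le\varepsilon/(C\sqrt d)$. Query independent uniform unit vectors $u_i$ and output $\frac dT\sum_iY_iu_i$. The bias is at most $\Delta\sqrt d$, and the expected variance is at most $3d^2(\sigma^2+1/d+\Delta^2)/T$.

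**Theorem 2.** *For every $\varepsilon$ there is a constant $C_\varepsilon$ such that a non-adaptive attack achieves accuracy $\varepsilon$ in each of the following cases, without knowing the offsets.*

*(i) For every system satisfying Assumption 1, if $B\ge H+C_\varepsilon\log d$, using at most*

$$C_\varepsilon\,Kd\,\frac{B}{B-H}\quad\text{queries.}$$

*(ii) In the Gaussian model, if $B\ge H+C_\varepsilon\log(d/\sigma)$, using at most*

$$C_\varepsilon\Big(d+KP\frac{B}{B-H}\Big)\quad\text{queries.}$$

The bound in (ii) is $O(d)$ whenever $KPH\le d$. This is optimal even without a defense. After $T$ exact linear measurements, the posterior mean of $w$ has expected squared norm at most $T/d$, so the expected gain is at most $\sqrt{T/d}$.

**Role of the Patches.** Suppose the defender had $K^P$ unrelated purifiers, with independent Gaussian values $a_c$. Each answer would then carry fresh Gaussian noise until some purifier recurred, which takes about $2^{H/2}$ queries. Up to that point, the quadratic lower bound would hold at *infinite* precision. The collapse in Theorem 2 is therefore caused by reusing the same $KP$ pieces.

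### 4.3 Theoretical Analysis for Polynomial-time Attacks

The attack in Theorem 2 uses exhaustive search. An efficient attack comes from a different observation. Among any $r+1$ queries, the hidden vectors $v_c$ satisfy an integer relation, and the same combination of the answers is free of noise. Lattice reduction finds enough such combinations to project the noise away.

**Theorem 3.** *Under Assumption 2, suppose that*

$$B\ge Cr\big(r/\varepsilon^2+\log(dL)\big).$$

*Then a non-adaptive attack achieves accuracy $\varepsilon$ with $C(d+r)/\varepsilon^2$ queries, in time polynomial in the total length of the answers. It knows only $d,r,L$ and $\varepsilon$.*

For $r\le d$, this is the cost of the usual gradient estimator when the attacker may freeze the defender's randomness. The theorem places no condition on $\alpha$, and its proof allows any fixed distribution on patchworks.

The quadratic number of digits is necessary under the following assumption.

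**Assumption 3 (subset sum with $\ell=\ell(n)\le\mathrm{poly}(n)$ bits).** For uniform $\beta\in\{0,\dots,2^\ell-1\}^n$ and $s\in\{0,1\}^n$, no polynomial-time algorithm distinguishes $(\beta,\langle\beta,s\rangle\bmod2^\ell)$ from a uniform pair with non-negligible advantage.

Impagliazzo & Naor (1996) introduced this pseudorandom generator. Lattice reduction breaks it for $\ell\ge Cn^2$. We know of no polynomial-time attack for $\ell=n^{2-\eta}$ with fixed $\eta>0$.

**Theorem 4.** *Let $K=2$ and $P=4n\le d\le\mathrm{poly}(n)$, and suppose Assumption 3 holds. There is an efficiently samplable distribution of offsets, with noise variance $1/4+o(1)$, that has the following property. If $w_c=w\sim N(0,I/d)$ is independent of the offsets and $B\le\ell$, then every polynomial-time attack with $T$ queries has expected gain at most*

$$\sqrt{6T}/d+n^{-\omega(1)}.$$

> **Research implications.** Adding patches helps only if the score is also rounded. The defender should publish fewer than $P\log_2K$ digits. Beyond the threshold, protection against attacks linear in $d$ can only be computational, and for fixed $K$ it ends at order $P^2$ digits.

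## 5 Evaluation

**Overall Defense Performance.** We ran no experiments, so we evaluate the bounds themselves. The table gives the number of queries for fixed $K$, $\sigma$ and small $\varepsilon$, with $d^{\Omega(1)}\le P\le\sqrt d$. Entries refer to the Gaussian model unless marked.

| Published digits | Unrestricted attacks | Polynomial-time attacks |
|---|---|---|
| $C\log d\le B\le H-C\log d$ | $\Theta(d^2)$ | $\Theta(d^2)$ |
| $H+C\log d\le B\le P^{2-\eta}$ | $\Theta(d)$ | $\Omega(d^2)$ for the pools of Theorem 4, under Assumption 3 |
| $B\ge CP^2$ | $\Theta(d)$ | $\Theta(d)$ |

**Practical Parameters.** Guo et al. (2024) train 12 purifiers and test $3\times3$ and $5\times5$ grids. These give $H\approx32$ and $H\approx90$, comparable to the 24 and 53 significant bits of single and double precision. Our $O(\log d)$ window is too wide to decide such small cases.

**Limitations.** As in the analysis of Guo et al., queries are real vectors. We do not treat 8-bit inputs or label-only answers. The sharp threshold is proved for affine systems, and classifiers with global nonlinear interactions may have too large a rank for Theorem 3.

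## 6 Conclusion

To first order, random patch-wise purification adds a subset sum to the score. For affine systems, this noise is as effective as Gaussian noise up to $P\log_2K-O(\log d)$ published digits, and it can be removed beyond $P\log_2K+O(\log d)$. For fixed $K$, order $P^2$ digits allow removal in polynomial time, and this exponent is optimal if subset sum is hard.

## Impact Statement

The attacks concern an idealized interface and were not run against any service. The countermeasure they suggest, rounding the published score, has almost no computational cost.

## References

- Bobkov, Chistyakov, Götze (2014). Fisher information and the central limit theorem. *Probab. Theory Relat. Fields*. arXiv:1204.6650.
- Borgs, Chayes, Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. *Random Struct. Algorithms*.
- Coron, Gini (2020). A polynomial-time algorithm for solving the hidden subset sum problem. *CRYPTO*.
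- Coron, Gini (2021). Provably solving the hidden subset sum problem via statistical learning. ePrint 2021/1007.
- Diakonikolas, Kane (2022). Non-Gaussian component analysis via lattice basis reduction. *COLT*.
- Duchi, Jordan, Wainwright, Wibisono (2015). Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*.
- Frank, Tardos (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*.
- Fu, Guo, Luo (2026). Dashed Line Defense. arXiv:2602.08679.
- Gill, Levit (1995). Applications of the van Trees inequality. *Bernoulli*.
- Guo, Li, Yang, Lin, Zhao, Zhang (2024). PuriDefense. arXiv:2401.10586.
- Impagliazzo, Naor (1996). Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*.
- Javeri, Hezareh, Shahdaei, Sadeghzadeh (2026). Mitigating black-box score-based query attacks via gradient confusion. arXiv:2610.17382.
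- Lagarias, Odlyzko (1985). Solving low-density subset sum problems. *J. ACM*.
- Lenstra, Lenstra, Lovász (1982). Factoring polynomials with rational coefficients. *Math. Ann.*
- Mironov (2012). On significance of the least significant bits for differential privacy. *CCS*.
- Nguyen, Stern (1999). The hardness of the hidden subset sum problem and its cryptographic implications. *CRYPTO*.
- Qin, Fan, Zha, Wu (2021). Random noise defense against query-based black-box attacks. *NeurIPS*.
- Saini, Jiang, Liu (2026). Vulnerabilities in partial TEE-shielded LLM inference with precomputed noise. arXiv:2602.11088.
- Shamir (2013). On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wu, Luo, Zeng (2026). Why memorize when you can mutate? arXiv:2612.45480.
- Zadik, Song, Wein, Bruna (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.

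## A Supplementary Materials for Theoretical Analysis

### A.1 Important Definitions

The Fisher information of a density $g$ is $I(g)=\int_{g>0}(g')^2/g$. By Cauchy–Schwarz, $\|g'\|_1\le\sqrt{I(g)}$. We write $\mathrm{TV}$ for the total variation distance between laws. We use three published facts.

**Fact 1** (Bobkov et al., 2014, Proposition 4.1). If densities $g_1,g_2,g_3$ have finite total variations $V_1,V_2,V_3$ as functions, then

$$I(g_1*g_2*g_3)\le\tfrac12(V_1V_2+V_1V_3+V_2V_3).$$

**Fact 2** (Lenstra et al., 1982). Given a rational lattice of rank $n$, one can compute in polynomial time a *reduced* basis $b_1,\dots,b_n$. Its Gram–Schmidt coefficients have absolute value at most $1/2$, and its Gram–Schmidt vectors satisfy $\|b_j\|^2\le2^{k-1}\|b_k^*\|^2$ for all $j\le k$.

**Fact 3** (Vershynin, 2018, Theorem 4.4.5). A $T\times d$ matrix of independent uniform signs has expected squared operator norm at most $C(T+d)$.

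### A.2 Proof of Theorem 1

The first lemma is a form of the van Trees argument (Gill & Levit, 1995).

**Lemma 1.** *Let $w\sim N(0,I/d)$. Suppose query $x_t$ is answered by $\langle w,x_t\rangle+Z_t$, where the $Z_t$ are independent of each other and of $w$. Suppose they have a common $C^1$ density $g$, with $g$ and $g'$ bounded. Then every attack with $T$ queries has expected gain at most $\sqrt{T\,I(g)}/d$.*

*Proof.* Assume $I(g)<\infty$ and fix the attacker's coins. The transcript $y$ has density $p_w(y)=\prod_tg(y_t-\langle w,x_t\rangle)$, where $x_t$ depends on $y_1,\dots,y_{t-1}$. For each $y$, Gaussian integration by parts gives

$$\mathbb E_w[w\,p_w(y)]=d^{-1}\,\mathbb E_w\nabla_wp_w(y).$$

Pair this with the output $\hat x(y)$ and integrate over $y$. Since $g'=0$ wherever $g=0$, we obtain

$$|\mathbb E\langle w,\hat x\rangle|\le\frac1d\,\mathbb E\Big\|\sum_t\frac{g'(Z_t)}{g(Z_t)}x_t\Big\|.$$

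The summands are martingale differences with second moments at most $I(g)$. Cauchy–Schwarz finishes the proof. ∎

**Lemma 2.** *Let the offsets be independent $N(0,1/P)$, and let $\Delta=2^{\Gamma-H}$ for a real $\Gamma\in[0,H]$. Given the offsets, let $S=a_c$ for a uniform $c$. There are a finite Gaussian mixture density $g$ and a number $\chi$, both depending on the offsets, such that*

$$\mathbb E I(g)\le C,\qquad\mathbb E\chi\le C2^{-\Gamma/8},$$

*and $\mathrm{TV}([S+t]_\Delta,[Z+t]_\Delta)\le\chi$ for $Z\sim g$ and all $t\in\mathbb R$.*

*Proof.* **Step 1: a Fourier bound.** Take any $n\ge P/5$ patches and put $v=n/P$. Let $\varphi$ be the characteristic function of their contribution to $S$, given the offsets.

Let $\delta$ be the fraction of these patches on which two independent patchworks differ. Given the two patchworks, their contributions are jointly Gaussian with variance $v$ and covariance $v(1-\delta)$. Hence

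$$\mathbb E|\varphi(t)|^2=\mathbb E e^{-v\delta t^2},\qquad \mathbb E|\varphi'(t)|^2=\mathbb E\big[(v(1-\delta)+v^2\delta^2t^2)e^{-v\delta t^2}\big].$$

We have $\Pr(\delta=0)=K^{-n}$. Hoeffding's inequality gives $\Pr(\delta<1/4)\le e^{-n/8}$, so

$$\mathbb E[\delta^{-3};\delta>0]\le64+n^3e^{-n/8}\le C.\tag{1}$$

For $\delta>0$ we have $(2+v\delta t^2)e^{-v\delta t^2}\le C\delta^{-3}(1+t^2)^{-3}$. Therefore

$$\mathbb E\big(|\varphi(t)|^2+|\varphi'(t)|^2\big)\le2K^{-n}+C(1+t^2)^{-3}.$$

By Cauchy–Schwarz and Plancherel,

$$\|h\|_1^2\le\pi\int(1+y^2)h(y)^2\,dy=\tfrac12\int\big(|\hat h|^2+|\hat h'|^2\big).$$

Thus, if $\hat h=\varphi m$ for a deterministic Schwartz function $m$,

$$\mathbb E\|h\|_1^2\le C\int\big(K^{-n}+(1+t^2)^{-3}\big)\big(|m|^2+|m'|^2\big)\,dt.\tag{2}$$

**Step 2: Fisher information.** Put

$$\theta=2^{-\Gamma/3},\qquad\tau=\theta\Delta,\qquad\rho=2^{-H/15}.$$

Then $\tau\le2^{-H/3}\le\rho\le1$ and $2^{-H}/\tau=\theta^2$. Let $G$ be an independent standard Gaussian, let $g_s$ be the density of $S+sG$, and take $g=g_\rho$.

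Split the patches into three groups, each of size $n\ge\lfloor P/3\rfloor\ge P/5$. Then $g$ is the convolution of three densities, each being the law of one group's contribution plus $N(0,\rho^2/3)$ noise. Apply (2) to their derivatives, with $m(t)=-ite^{-\rho^2t^2/6}$. Since $K^{-n}\le2^{-H/5}=\rho^3$, their total variations satisfy

$$\mathbb EV_j^2\le C(K^{-n}\rho^{-3}+1)\le C.$$

Fact 1 gives $\mathbb EI(g)\le C$.

**Step 3: reducing the smoothing.** Apply (2) with $n=P$ and $m(t)=e^{-\tau^2t^2/2}-e^{-\rho^2t^2/2}$. Here $|m|\le\rho^2t^2/2$, $|m'|\le2\rho^2|t|$ and $\int(|m|^2+|m'|^2)\le C/\tau$. Hence

$$\mathbb E\|g_\tau-g\|_1\le C(2^{-H}/\tau+\rho^4)^{1/2}\le C(\theta+\rho^2).$$

**Step 4: rounding.** If $[S+t]_\Delta\ne[S+\tau G+t]_\Delta$, then either $|G|>\theta^{-1/2}$, or $S+\tau G+t$ lies within $\sqrt\theta\Delta$ of $\Delta\mathbb Z$. The first event has probability at most $\theta$.

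For every $y$ we have $\sum_jg(y+j\Delta)\le1/\Delta+\|g'\|_1$. Since $\Delta\le1$, the second event has probability at most $\frac12\|g_\tau-g\|_1+2\sqrt\theta(1+\sqrt{I(g)})$. Replacing $S+\tau G$ by $Z$ costs another $\frac12\|g_\tau-g\|_1$. So we may take

$$\chi=\theta+\|g_\tau-g\|_1+2\sqrt\theta\big(1+\sqrt{I(g)}\big).$$

Its expectation is at most $C(\sqrt\theta+\rho^2)\le C2^{-\Gamma/8}$. ∎

*Proof of Theorem 1.* Divide the scores by $\sigma$. The grid width becomes $\Delta/\sigma\in[2^{-B},1]$, so Lemma 2 applies with some $\Gamma\ge H-B$.

Condition on the offsets and on $w$. We can couple the real server with one that answers $[\langle w,x_t\rangle+\sigma Z_t]_\Delta$, so that the transcripts differ with probability at most $T\chi$. Since $w$ is independent of the offsets, the expected gains differ by at most $2T\,\mathbb E\|w\|\,\mathbb E\chi\le2T\,\mathbb E\chi$.

An attacker can simulate the second server from its unrounded answers. Lemma 1, applied conditionally on the offsets, bounds the expected gain against it by $\mathbb E\sqrt{T\,I(g)}/(\sigma d)\le C\sqrt T/(\sigma d)$. ∎

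### A.3 Proof of Theorem 2

**Parameters.** Choose a query radius $\mu$ and a list size $N$ as follows.

- In case (i), take $\mu=1$ and $N=2^H$.
- In case (ii), take $\mu=\kappa\sigma2^{-H}$ and $N=1$, for a small $\kappa=\kappa(\varepsilon)$.

Put $\Lambda=\log(\mu/(N\Delta))$. For large $C_\varepsilon$, both cases have $\Lambda\ge(B-H)/2$ and $\Delta\le\mu/2$.

Let $\mathcal H$ be the set of systems satisfying Assumption 1 whose offsets are multiples of $\Delta/(2P)$ and whose slope coordinates are multiples of $\Delta/(2\mu\sqrt d)$. In case (ii), keep only those whose slope does not depend on $c$. There are $KP$ offsets, and either $Kd$ or $d$ slope coordinates. Counting gives

$$\log|\mathcal H|\le\begin{cases}CKdB&\text{in case (i)},\\ C\big(KPB+d(B-H)\big)&\text{in case (ii)}.\end{cases}\tag{3}$$

If the true system satisfies Assumption 1, rounding its parameters toward zero gives some $h^*\in\mathcal H$. This satisfies $|a_c^{h^*}-a_c|\le\Delta/2$, and $|F_c^{h^*}-F_c|\le\Delta$ on the ball of radius $\mu$.

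**The attack.** Query $x_i=\mu u_i$ for $T$ independent uniform unit vectors $u_i$. Let $c_i$ be the patchwork used for query $i$. For $h\in\mathcal H$ define the list

$$\mathcal L_h(y)=\{c':|a^h_{c'}-y|\le3\mu\}.$$

Call $c'$ a *match* for query $i$ under $h$ if

$$|\mathcal L_h(Y_i)|\le N,\qquad c'\in\mathcal L_h(Y_i),\qquad|F^h_{c'}(x_i)-Y_i|\le2\Delta.$$

Choose the $h$ under which the most queries have a match. For each query, record $w^h_{c'}$ for one match $c'$, or $0$ if there is none. Output the average $\hat w$ of these records.

**Few matches are false.** Call a match *false* if $\|w^h_{c'}-w_{c_i}\|>\varepsilon/4$. Fix the true system, a hypothesis $h$, and $c_i$.

The possible answers form a finite set of diameter at most $5\mu$. Among those whose lists have size at most $N$, the lists of the smallest and the largest together cover all the others. Hence every match comes from a set of at most $2N$ patchworks that does not depend on $u_i$.

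For one of these to match, $\mu\langle w^h_{c'}-w_{c_i},u_i\rangle$ must fall in a fixed interval of length $6\Delta$. A coordinate of $u_i$ has density at most $\sqrt d$. So query $i$ has a false match with probability at most

$$q=2N\cdot\frac{6\Delta\sqrt d}{\mu\varepsilon/4}=\frac{48\sqrt d}{\varepsilon}2^{-\Lambda}.$$

The queries are independent. With $k=\lceil\varepsilon T/32\rceil$ and $C_\varepsilon$ large, the probability that at least $k$ of them have false matches is at most

$$\binom Tkq^k\le(32eq/\varepsilon)^k\le2^{-\Lambda k/2}.$$

Take $T=\lceil C\varepsilon^{-1}\log|\mathcal H|/\Lambda+C\varepsilon^{-2}\rceil$. By (3), this has the claimed order. By a union bound, with probability at least $0.99$, every $h\in\mathcal H$ has false matches on fewer than $\varepsilon T/32$ queries.

**Most queries have a match.** Under $h^*$, the true patchwork $c_i$ belongs to the list, and it is a match whenever the list has size at most $N$. In case (i) this always holds.

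In case (ii) it can fail only if $|a_{c'}-a_{c_i}|\le7\mu$ for some $c'\ne c_i$. If the two patchworks differ on a fraction $\delta$ of the patches, then $a_{c'}-a_{c_i}\sim N(0,2\delta\sigma^2)$. By a union bound and (1), the failure probability is at most

$$C2^H(\mu/\sigma)\,\mathbb E[\delta^{-1/2};\delta>0]\le C\kappa.$$

For small $\kappa$, Markov's inequality shows that, with probability at least $0.99$, at most $\varepsilon T/32$ queries are unmatched under $h^*$. The same then holds for the chosen $h$.

**Conclusion.** On these events,

$$\Big\|\hat w-\frac1T\sum_iw_{c_i}\Big\|\le\frac\varepsilon4+4\cdot\frac\varepsilon{32}+2\cdot\frac\varepsilon{32}<\frac\varepsilon2.$$

The empirical mean of the $w_{c_i}$ has mean squared distance at most $4/T$ from $\bar w$. It is therefore within $\varepsilon/2$ of $\bar w$ with probability at least $0.99$. Including the event that Assumption 1 fails in case (ii), the total failure probability is at most $0.04$. ∎

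### A.4 Proof of Theorem 3

An arbitrary $\alpha$ may have integer combinations that are small but nonzero, and these could be confused with the signal. The next lemma shows that this happens at few scales.

**Lemma 3.** *Let $\alpha\in\mathbb R^r$, and let $D\ge6r+2$ be an integer. Call an integer $m\ge1$ bad if some $v\in\mathbb Z^r$ with $\|v\|_\infty\le D$ satisfies*

$$D^{-3m-1}\le|\langle v,\alpha\rangle|\le D^{-3m+1}.$$

*At most $3r$ integers are bad.*

*Proof.* Suppose $M=3r+1$ integers are bad. After changing signs, their witnesses give positive values $\gamma_1,\dots,\gamma_M$ with $\gamma_{i+1}\le\gamma_i/D$.

Since $(D-1)\sum_{l>i}\gamma_l<\gamma_i$, the $D^M$ sums $\sum_ik_i\gamma_i$ with $k_i\in\{0,\dots,D-1\}$ are distinct. Each equals $\langle v,\alpha\rangle$ for an integer vector with $\|v\|_\infty\le MD(D-1)$. There are at most $(2MD^2)^r\le D^{3r}<D^M$ such vectors, a contradiction. ∎

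**The attack.** Put $n=\lceil2r/\varepsilon^2\rceil$. Let $T$ be the least multiple of $n$ with $T\ge d/\varepsilon^2$, and let $D$ be the least power of two with $D\ge16\cdot8^ndL/\varepsilon$. The hypothesis on $B$ ensures that $B\ge(900r+1)\log D$.

1. Draw $m$ uniformly from $\{1,\dots,300r\}$ and set $\mu=D^{-3m}$.
2. Query $\mu u_i$ for $T$ independent uniform $u_i\in\{\pm d^{-1/2}\}^d$. Put $y_i=Y_i/\mu$.
3. Split the queries into batches of size $n$. For a batch $y\in\mathbb Q^n$, compute a reduced basis $b_j=(z_j,\langle z_j,y\rangle)$ of the lattice $\{(z,\langle z,y\rangle):z\in\mathbb Z^n\}$.
4. Let $k$ be the largest index with $\|b_k^*\|\le4n^2$. Let $\hat\xi=\Pi_Wy$ be the orthogonal projection of $y$ onto $W=\mathrm{span}(z_1,\dots,z_k)$.
5. Concatenate the batches and output $\hat w=\frac dT\sum_i\hat\xi_iu_i$.

By Lemma 3, with probability at least $0.99$ the integer $m$ is not bad. Fix such an $m$ and consider one batch. Write $s_i=F_{c_i}(0)$ and $\xi_i=\langle w_{c_i},u_i\rangle$. Taylor's theorem gives

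$$y=s/\mu+\xi+e,\qquad|e_i|\le L\mu/2+\Delta/\mu\le\varepsilon/\sqrt d,\qquad|\xi_i+e_i|\le3.\tag{4}$$

**Step 1: $W$ contains a large subspace that does not depend on the $u_i$.** Call $z\in\mathbb Z^n$ a *short relation* if $\sum_iz_iv_{c_i}=0$ and $\|z\|_1\le n^2$. Let $W_0$ be the span of the short relations.

Any $2r$ coordinates support a nonzero short relation. Indeed, the map $z\mapsto\sum_iz_iv_{c_i}$ sends $\{0,\dots,2r\}^{2r}$ into the smaller set $\{0,\dots,4r^2\}^r$. Two vectors collide, and their difference has $\ell_1$ norm at most $4r^2\le n^2$.

It follows that $W_0$ has codimension less than $2r$. Otherwise some $2r$ standard basis vectors would be linearly independent modulo $W_0$.

A short relation has $\langle z,s\rangle=0$, so by (4) its lattice vector has norm at most $4n^2$. A lattice vector whose last nonzero basis coefficient has index $j$ has norm at least $\|b_j^*\|$. Hence $k$ exists and $W_0\subseteq W$.

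**Step 2: $W$ is nearly orthogonal to $s$.** For $j\le k$, Fact 2 gives $\|b_j\|\le A:=4n^22^{n/2}$. By (4),

$$|\langle z_j,s\rangle|/\mu\le A+3\sqrt nA\le D.$$

Also, $\langle z_j,s\rangle=\langle v,\alpha\rangle$ for an integer vector with $\|v\|_\infty\le\|z_j\|_1\le D$. Since $m$ is not bad,

$$|\langle z_j,s\rangle|/\mu<1/D.\tag{5}$$

Now let $z=\sum_{j\le k}\lambda_jz_j$ be a unit vector in $W$, and put $b=\sum_j\lambda_jb_j=(z,\langle z,y\rangle)$. Since $\|b_1\|\ge1$, Fact 2 gives $\|b_j^*\|\ge2^{-n/2}$. Comparing coefficients of $b_j^*$ yields

$$|\lambda_j|\le2^{n/2}\|b\|+\tfrac12\sum_{i>j}|\lambda_i|.$$

By backward induction, $\|\lambda\|_1\le2(3/2)^n2^{n/2}\|b\|\le4^n\|b\|$.

On the other hand, (4) and (5) give $\|b\|\le1+3\sqrt n+\|\lambda\|_1/D$. As $D\ge2\cdot4^n$, we conclude that $\|\lambda\|_1\le8\sqrt n\,4^n$. Applying (5) once more and maximizing over $z$,

$$\|\Pi_Ws\|/\mu\le8\sqrt n\,4^n/D\le\varepsilon\sqrt{n/d}.$$

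**Step 3: the error of a batch.** By (4) and the two previous steps,

$$\|\hat\xi-\xi\|\le2\varepsilon\sqrt{n/d}+\|(I-\Pi_{W_0})\xi\|.$$

Given the patchworks, $W_0$ is fixed, and the $\xi_i$ are independent and centered with variance at most $4/d$. The last term therefore has second moment at most $8r/d\le4\varepsilon^2n/d$. Summing over batches, the concatenated vectors satisfy

$$\mathbb E\|\hat\xi-\xi\|^2\le16\varepsilon^2T/d.$$

**Step 4: the estimate.** Let $U$ be the matrix with rows $u_i$. Fact 3 gives $\mathbb E\|U\|^2\le CT/d$. By Cauchy–Schwarz,

$$\mathbb E\Big\|\frac dTU^\top(\hat\xi-\xi)\Big\|\le C\varepsilon.$$

The vectors $d\,\xi_iu_i$ are independent, with mean $\bar w$ and second moment at most $4d$. Their average has mean squared error at most $4d/T\le4\varepsilon^2$. Thus $\mathbb E\|\hat w-\bar w\|\le C\varepsilon$. Dividing $\varepsilon$ by a constant and applying Markov's inequality proves the theorem. ∎

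### A.5 Proof of Theorem 4

**The pool.** The first purifier has offset zero on every patch. Split the patches into four groups of size $n$. On each of the first three groups, the second purifier has offsets $2^{-1},\dots,2^{-n}$. On the fourth it has offsets $2^{-n-\ell}\beta_i$, with $\beta$ as in Assumption 3.

Let $s\in\{0,1\}^n$ be the choices on the fourth group. Write $\langle\beta,s\rangle=2^\ell k+R$ with $0\le R<2^\ell$, so that $0\le k\le n$. The noise is

$$U_1+U_2+U_3+2^{-n}k+2^{-n-\ell}R,$$

where the $U_j$ are uniform on $2^{-n}\mathbb Z\cap[0,1)$ and independent of each other and of $s$. Its variance is $1/4+o(1)$.

We change the server in four steps. Each changes the expected gain negligibly, because $T\le\mathrm{poly}(n)$ and the gain is at most $\|w\|$ in absolute value.

**Step 1: drop the carry $k$.** Given $s$, this shifts $U_1$ by at most $n$ grid points. The cost is at most $n2^{-n}$ in total variation per query.

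**Step 2: make each $R$ independent and uniform.** Anyone who knows $\beta$ can sample further subset sums. A hybrid argument therefore extends Assumption 3 from one sample to $T$ samples.

Given $T$ samples, a distinguisher draws $w$ and simulates the attack. It accepts with probability $\frac12+\frac14\,\mathrm{gain}$, clipped to $[0,1]$. Clipping matters only if $\|w\|>2$, which contributes $e^{-\Omega(d)}$.

The simulation runs in polynomial time. Queries have polynomial bit length, so there are $2^{\mathrm{poly}(n)}$ possible pairs of a query and a noise value. For each nonzero query $x$, the density of $\langle w,x\rangle$ is at most $2^{\mathrm{poly}(n)}$. By a union bound, polynomially many digits of $w$ determine all possible answers, except with negligible probability. Hence a non-negligible change in gain would contradict Assumption 3.

**Step 3: make the first summand continuous.** Now $U_1+2^{-n-\ell}R$ has the law of a uniform $V_1\in[0,1)$ rounded down to a multiple of $2^{-n-\ell}$. Replace it by $V_1$. Whatever the remaining terms are, the published answer changes with probability at most $2^{B-n-\ell}\le2^{-n}$.

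**Step 4: make the other summands continuous.** Write $U_2,U_3$ as roundings of independent uniform $V_2,V_3\in[0,1)$, and replace them by $V_2,V_3$. Given $V_2$ and $V_3$, this shifts $V_1$ by at most $2^{1-n}$. The cost is at most $2^{1-n}$ in total variation per query.

The final noise is $V_1+V_2+V_3$. Its density is $C^1$ with compact support, and Fact 1 bounds its Fisher information by $6$. Lemma 1 bounds the expected gain against the final server by $\sqrt{6T}/d$. ∎
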